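# Exact convergence rates of a trust-region method whose radius is the residual norm

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust-region method of Yuan, Wei and Lu for $g(x)=0$ starts every iteration with the radius $\|g(x_k)\|$. Its quadratic convergence was proved when $\|g(x)\|\ge c_1\|x-x^*\|$ with $c_1>1$. We determine what happens without this condition. Let $g$ be real analytic, let the subproblems be solved exactly, and let the model matrices be within $O(\|g(x_k)\|)$ of the Jacobians. Then every run started near a zero, however singular, terminates at a zero or converges to a zero $x^*$ in one of three ways. It is superlinear; or $(1-\sigma)^{-k}(x_k-x^*)$ has a nonzero limit for a singular value $\sigma\in(0,1)$ of the Jacobian at $x^*$; or $k^{1/(\ell-1)}(x_k-x^*)$ has a nonzero limit for a rational $\ell\ge2$. For BFGS matrices we assume instead that the Jacobian is Lipschitz, that it is symmetric positive definite at $x^*$, and that the errors are summable. The convergence is then superlinear, or linear with exact ratio $1-\sigma$ for an eigenvalue $\sigma$.

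**Keywords** Trust region method · Singular nonlinear equations · Exact convergence rate · BFGS update · Gradient conjecture

**Mathematics Subject Classification** 65H10 · 65K05 · 32B20

## 1 Introduction

We study the system

$$g(x)=0,\quad x\in\mathbb R^n, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$. At an iterate $x_k$, the method of Yuan, Wei and Lu [14] takes its trial steps from the subproblem

$$\min\ \tfrac12\|g(x_k)+B_kd\|^2\quad\text{s.t.}\quad \|d\|\le c^p\|g(x_k)\|, \tag{1.2}$$

where $0<c<1$, $B_k$ is a BFGS matrix, and $p=0,1,\dots$ is increased until a step is accepted. Their proof of quadratic convergence to a solution $x^*$ assumes that

$$\|g(x)\|\ge c_1\|x-x^*\|\ \text{ near }x^*,\text{ with }c_1>1, \tag{1.3}$$

and that $\|B_k-J(x_k)\|=O(\|x_k-x^*\|)$. Together these give $\|B_k-J(x_k)\|=O(\|g(x_k)\|)$. Condition (1.3) is stronger than nonsingularity: it says that all singular values of $J(x^*)$ exceed one, and it puts $x^*$ inside the trust region. It fails already for the first test problem of [14]. What does the method do when the solution may stay outside the trust region forever?

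The existing local theories do not answer this. Zhang and Wang [15] and Fan [7] use a power of the residual smaller than one as the radius, and obtain superlinear convergence under the local error bound of Yamashita and Fukushima [13]. Without that bound, Griewank [8] and Izmailov, Kurennoy and Solodov [10] describe Newton-type iterations under regularity conditions on higher derivatives, for starting points in starlike domains. Ahookhosh et al. [2] analyze a Levenberg–Marquardt method for general analytic equations and obtain upper estimates of the error.

Exact asymptotics at arbitrary analytic singularities are known for gradient flows. Kurdyka, Mostowski and Parusiński [11] proved Thom's conjecture that a convergent trajectory has a limiting direction, and Choi and Hung [5] found its exact rate. Limiting directions of gradient descent are studied in a generic setting in [3].

We show that the radius in (1.2) allows an equally complete description. Suppose that $g$ is analytic, that (1.2) is solved exactly, and that $\|B_k-J(x_k)\|=O(\|g(x_k)\|)$. Then every infinite run started near a zero converges to a zero $x^*$, either superlinearly or according to one of the laws

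$$x_k=x^*+(1-\sigma)^k(v+o(1)),\qquad x_k=x^*+k^{-1/(\ell-1)}(v+o(1)).$$

Here $v\ne0$, $\sigma\in(0,1)$ is a singular value of $J(x^*)$, and $\ell\ge2$ is rational (Theorem 3.2). The corank is arbitrary, the zeros need not be isolated, and no nearby starting point is excluded. We know of no published classification of this generality for a Newton-type method for (1.1).

We do not claim that BFGS matrices have the accuracy just required. They are treated separately in Theorem 3.3, for runs with summable errors and a Lipschitz Jacobian that is symmetric positive definite at $x^*$.

The proof rests on two properties of the radius. First, the residuals are log-convex up to a summable relative error, so their ratio has a limit. Second, unless the convergence is superlinear, each step is nearly parallel to the negative gradient at an auxiliary point. It need not be close to the negative gradient at $x_k$, since the Hessian of $\|g\|$ can be of order $1/\|g\|$. The second property lets us adapt the control function of [11] to the iteration.

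Section 2 states the algorithm, Sect. 3 contains the analysis, and Sect. 4 gives examples. Norms are Euclidean. We write $f(x)=\|g(x)\|$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $m_k(d)=\|g_k+B_kd\|$. The letter $C$ denotes positive constants independent of $k$.

## 2 The method

Let $d_k^p$ be any exact solution of (1.2). The actual and predicted reductions are

$$Ared_k(d)=\tfrac12\big(f_k^2-f(x_k+d)^2\big),\qquad Pred_k(d)=\tfrac12\big(f_k^2-m_k(d)^2\big).$$

The following is the algorithm of [14], with zero tolerance and with the choice of $B_k$ left open.

**Algorithm 1.**

- Initial: Choose $\rho,c\in(0,1)$, $x_0$ and $B_0$. Set $k=0$.
- Step 1: Stop if $g_k=0$. Otherwise set $p=0$.
- Step 2: Compute $d_k^p$.
- Step 3: If $Ared_k(d_k^p)<\rho\,Pred_k(d_k^p)$, increase $p$ by one and return to Step 2.
- Step 4: Set $p_k=p$, $d_k=d_k^p$ and $x_{k+1}=x_k+d_k$. Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

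*Remark* In [14], $B_0$ is symmetric positive definite and

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k},\qquad y_k=g_{k+1}-g_k. \tag{2.1}$$

The update is skipped if $y_k^Td_k\le0$.

**Lemma 2.1** *If $R\ge f_k$ and $\|w\|\le R$, then*

$$f_k-m_k(d_k^0)\ge\frac{f_k}{R}\big(f_k-m_k(w)\big).$$

*Proof* The vector $(f_k/R)w$ is feasible for $p=0$, the function $m_k$ is convex, and $m_k(0)=f_k$. ∎

## 3 Convergence analysis

We first work under the following conditions.

**Assumption i** (A) $g$ is real analytic near a point $\bar x$ with $g(\bar x)=0$.

(B) There is a constant $K$ such that $\|B_k-J(x_k)\|\le Kf_k$ for all $k$.

The Łojasiewicz inequality [12] says that an analytic function $\varphi$ satisfies $|\varphi|^{\vartheta}\le C\|\nabla\varphi\|$ near a zero, for some $\vartheta<1$. Apply it to $\varphi=f^2$, and use Taylor's formula. We obtain a closed ball $U$ centered at $\bar x$ and constants $\kappa,L>0$, $\theta\in(0,1)$ with

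$$\|\nabla f(x)\|\ge\kappa f(x)^\theta\qquad(x\in U,\ f(x)>0), \tag{3.1}$$

$$\|g(y)-g(x)-J(x)(y-x)\|\le L\|y-x\|^2\qquad(x,y\in U). \tag{3.2}$$

After enlarging $L$, Assumption i(B) gives, for $x_k$ near $\bar x$,

$$|f(x_k+d)-m_k(d)|\le Lf_k^2\qquad(\|d\|\le2f_k). \tag{3.3}$$

Put $\eta=(1-\theta)/2$. Let $z_k$ minimize $f$ on the ball $\|x-x_k\|\le f_k$. This is a ball-proximal point in the sense of [9], and it is used only in the analysis.

**Lemma 3.1** *Let Assumption i hold. There are $\kappa_1>0$ and a neighborhood $V$ of $\bar x$ such that, if $x_k\in V$ and $f_k>0$, then $p_k=0$ and*

$$f_{k+1}\le f_k-\kappa_1f_k^{1+\theta},\qquad 0\le f_{k+1}-f(z_k)\le2Lf_k^2. \tag{3.4}$$

*Proof* Put $\kappa_0=2^{-1-\theta}\kappa$. We claim that $f(z_k)\le f_k-\kappa_0f_k^{1+\theta}$. Let $z$ minimize $f(x)+\kappa_0f_k^\theta\|x-x_k\|$ on the same ball. If $f(z)\le f_k/2$, the claim holds for small $V$. Otherwise $\|\nabla f(z)\|\ge2\kappa_0f_k^\theta$ by (3.1), so $z$ lies on the boundary. Comparing $z$ with $x_k$ then proves the claim.

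By (3.3), $m_k(d_k^0)\le f(z_k)+Lf_k^2$ and $f(x_k+d_k^0)\le f(z_k)+2Lf_k^2$. Hence $Pred_k(d_k^0)\ge f_k^{2+\theta}/C$, while $|Ared_k(d_k^0)-Pred_k(d_k^0)|\le Cf_k^3$. For small $V$ the step is accepted and (3.4) follows. ∎

For a run with limit or final point $x^*$, write

$$t_k=\|x_k-x^*\|,\qquad \omega_k=\frac{x_k-x^*}{t_k},\qquad \tau_k=\frac{f_k}{t_k},\qquad J_*=J(x^*).$$

**Theorem 3.1** *Let Assumption i hold and let $x_0$ be sufficiently close to $\bar x$. Then every $p_k$ is zero, and the run terminates at or converges to a zero $x^*$, with*

$$t_k\le\sum_{j\ge k}f_j\le Cf_k^{1-\theta}. \tag{3.5}$$

*For an infinite run, the limit $\sigma=\lim(1-f_{k+1}/f_k)\in[0,1]$ exists. For a finite run, put $\sigma=1$. Then, whenever $f_k>0$,*

$$\sigma\le\tau_k+Cf_k^\eta. \tag{3.6}$$

*The constants do not depend on the run.*

*Proof* While $x_k\in V$, concavity and (3.4) give

$$f_k^{1-\theta}-f_{k+1}^{1-\theta}\ge(1-\theta)\kappa_1f_k\ge(1-\theta)\kappa_1\|d_k\|.$$

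Summing shows that the iterates stay in $V$, that they converge to a zero, and that (3.5) holds. This part is the usual Łojasiewicz argument, as in [1].

Now apply Lemma 2.1 with $w=d_k+d_{k+1}$ and $R=f_k+f_{k+1}\le2f_k$. By (3.3),

$$(f_k+f_{k+1})(f_k-f_{k+1}+Lf_k^2)\ge f_k(f_k-f_{k+2}-Lf_k^2).$$

Thus the residuals are almost log-convex:

$$f_{k+1}^2\le f_kf_{k+2}+3Lf_k^3.$$

For $Q_k=f_{k+1}/f_k$ this reads $Q_k^2\le Q_kQ_{k+1}+3Lf_k$, whence $Q_k^2\le Q_{k+1}^2+6Lf_k$. Since $\sum f_k<\infty$ and $0\le Q_k\le1$, the ratios of an infinite run converge.

For finite and infinite runs alike, (3.5) gives $Q_j^2\le(1-\sigma)^2+Cf_k^{2\eta}$ for $j\ge k$. Finally,

$$f_k=\sum_{j\ge k}(1-Q_j)f_j\ge t_k\inf_{j\ge k}(1-Q_j),$$

which proves (3.6). ∎

Theorem 3.1 applies to a tail of any run that has $\bar x$ as a cluster point. In the next two lemmas and the proof of Theorem 3.2 we take $\bar x=x^*=0$. The run is infinite and $k$ is large.

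**Lemma 3.2** *Suppose that $f(z_k)>0$, and put*

$$e_k=\frac{x_k-z_k}{f_k},\qquad u_k=\frac{g(z_k)}{f(z_k)},\qquad\Gamma_k=\|\nabla f(z_k)\|.$$

*Then $\|e_k\|=1$, $\nabla f(z_k)=J(z_k)^Tu_k=\Gamma_ke_k$, and*

$$|u_k^Tg(y)-f(z_k)-\Gamma_ke_k^T(y-z_k)|\le L\|y-z_k\|^2\qquad(y\in U), \tag{3.7}$$

$$f_k-f(z_k)\ge\Gamma_kf_k-Lf_k^2,\qquad e_k^T(x_{k+1}-z_k)\ge\frac{\|x_{k+1}-z_k\|^2}{2f_k}. \tag{3.8}$$

*If $\sigma<1$, then for all large $k$ we have $f(z_k)>0$ and*

$$\Gamma_k\ge f_k^\theta/C,\qquad \|x_{k+1}-z_k\|\le Cf_k^{1+\eta}. \tag{3.9}$$

*Proof* By (3.1), $\nabla f(z_k)\ne0$. So $z_k$ lies on the boundary of the ball, and the gradient there points to the center. Inequality (3.7) follows from (3.2), and taking $y=x_k$ gives the first part of (3.8). The second part follows by expanding $\|(x_{k+1}-z_k)-f_ke_k\|^2\le f_k^2$.

If $\sigma<1$, then $f(z_k)/f_k\to1-\sigma>0$, and (3.1) gives the bound on $\Gamma_k$. Taking $y=x_{k+1}$ in (3.7) and using (3.4) and (3.8), we get

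$$2Lf_k^2\ge\Big(\frac{\Gamma_k}{2f_k}-L\Big)\|x_{k+1}-z_k\|^2.$$

This proves (3.9). ∎

The sublinear case needs some geometry of $f$. Where $f(x)>0$, define

$$\xi=\frac{\|x\|\nabla f(x)}{f(x)},\qquad N=\|\xi\|,\qquad a=\frac{x^T\xi}{\|x\|},\qquad b=\sqrt{N^2-a^2}.$$

Thus $a$ is the radial component of $\xi$ and $b$ is the length of its spherical component. Put

$$M=\frac1{1-\theta}+2,\qquad W=\{x\in U: f(x)>0,\ N(x)\le M\}.$$

These sets and functions are globally subanalytic. We use the following standard facts about that class [6].

- (S1) If $X\setminus\{0\}$ contains a sequence tending to $0$ along which a function $F$ tends to $A\in[-\infty,\infty]$, then it contains a subanalytic curve $x(t)$ with $\|x(t)\|=t$ and $F(x(t))\to A$ as $t\downarrow0$. Subanalytic functions along this curve have convergent Puiseux expansions.
- (S2) The finite limit values of a function at $0$ form a finite union of points and intervals.
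- (S3) If $u\ge0$ and $v>0$ are functions on $X$, and $u\to0$ as $v\to0$, then there is $\epsilon>0$ such that $u\le v^\epsilon$ wherever $v$ is small.

The next lemma is a variant of Propositions 4.2 and 5.3 of [11]. We prove the form that we need.

**Lemma 3.3** *There is a finite set $\Lambda$ of positive rationals such that, near $0$, $W$ is a disjoint union of sets $W_\ell$, $\ell\in\Lambda$, with the following properties. Put $F_\ell=f/\|x\|^\ell$. For every sufficiently small rational $\alpha>0$,*

$$|a-\ell|\le\|x\|^{3\alpha},\qquad 1/C\le F_\ell\le C\qquad\text{on }W_\ell\text{ near }0. \tag{3.10}$$

*Moreover, for each $A>0$ there is $\nu\in(1/2,1)$ such that*

$$|F_\ell-A|^\nu\le b+\|x\|^\alpha \tag{3.11}$$

*at all points of $W_\ell$ where $\|x\|+|F_\ell-A|$ is small.*

*Proof* Let $x(t)=t\omega(t)$ be a curve in $W$ as in (S1). Then $t\omega'(t)\to0$, and $f(x(t))$ is asymptotic to a positive multiple of $t^\ell$ for some rational $\ell>0$. Since $\omega'\perp\omega$,

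$$t\frac{d}{dt}\log f(x(t))=\xi^T(\omega+t\omega')=a+b\cdot o(1). \tag{3.12}$$

As $b\le M$, it follows that $a\to\ell$. By (S1) and (S2), the set $\Lambda$ of limit values of $a|_W$ at $0$ is a finite set of positive rationals.

Let $W_\ell$ be the part of $W$ where $\ell$ is the element of $\Lambda$ nearest to $a$. The first bound in (3.10) follows from (S3). Along every curve in $W_\ell$, the function $F_\ell$ has a finite positive limit, so (S1) gives the second bound.

Suppose that $F_\ell\to A$ along such a curve. Its Puiseux expansion and (3.12) give

$$|F_\ell-A|=O\big(|t\,dF_\ell/dt|\big)=O(t^{3\alpha})+b\cdot o(1)=o(b+t^\alpha).$$

By (S1) and (S3), for some $\epsilon\in(0,1/2)$,

$$|F_\ell-A|\le(b+\|x\|^\alpha)\big(\|x\|+|F_\ell-A|\big)^\epsilon$$

wherever the last bracket is small. Take $\nu\in(1-\epsilon,1)$. If $|F_\ell-A|>\|x\|$, this inequality implies (3.11). Otherwise (3.11) is immediate, since we may assume $\alpha\le1/2$. ∎

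We can now prove the main result.

**Theorem 3.2** *Let Assumption i hold, and consider an infinite run as in Theorem 3.1. Exactly one of the following cases occurs.*

*(a) $\sigma=1$. Then $t_{k+1}=o(t_k)$. If $1$ is not a singular value of $J_*$, then $t_{k+1}=O(t_k^2)$.*

*(b) $0<\sigma<1$. Then there is $v\ne0$ with $J_*^TJ_*v=\sigma^2v$ and*

$$x_k=x^*+(1-\sigma)^k(v+o(1)).$$

*(c) $\sigma=0$. Then there are $v\ne0$ with $J_*v=0$ and a rational $\ell\ge2$ such that*

$$x_k=x^*+k^{-1/(\ell-1)}(v+o(1)),\qquad \frac{\|x_k-x^*\|}{k\|g_k\|}\to\ell-1.$$

*The number $\ell$ belongs to a finite set that depends only on $g$ and $x^*$.*

*Proof* **Step 1: the singular value.** Let $\sigma>0$. By (3.6), $t_k$ and $f_k$ are of the same order, and $\|z_k\|=O(f_k)$. Consider any subsequence along which $f_{k+1}/f_k^2\to\infty$. If $\sigma<1$, we may take the whole sequence.

Along this subsequence $f(z_k)\sim f_{k+1}$ by (3.4). Use (3.8), then (3.7) with $y=0$, and then (3.6):

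$$\Gamma_ke_k^Tx_{k+1}\ge\Gamma_ke_k^Tz_k=(1+o(1))f_{k+1}\ge(\sigma-o(1))t_{k+1}.$$

The first part of (3.8) gives $\Gamma_k\le\sigma+o(1)$. Hence $\Gamma_k\to\sigma$ and $\omega_{k+1}-e_k\to0$.

Now (3.7) with $y=x_k$ gives $u_k^Tg_k/f_k\to1$, so $g_k/f_k=u_k+o(1)$. On the other hand, (3.2) gives $g_k/f_k=(1-\sigma)u_k+J_*e_k+o(1)$. Therefore

$$J_*e_k=\sigma u_k+o(1),\qquad J_*^Tu_k=\sigma e_k+o(1).$$

So $\sigma$ is a singular value of $J_*$, and $(J_*^TJ_*-\sigma^2I)\omega_{k+1}\to0$.

If $\sigma=1$, then $t_{k+1}=o(t_k)$ because $t_k$ and $f_k$ are of the same order. If in addition $1$ is not a singular value, no subsequence as above exists, so $f_{k+1}=O(f_k^2)$. This proves (a).

**Step 2: the linear law.** Let $0<\sigma<1$, and put $\lambda_k=\Gamma_kf(z_k)/f_k$. Then $\lambda_k\to\lambda=\sigma(1-\sigma)$, and Lemma 3.2 gives $J(z_k)^Tg(z_k)=\lambda_k(x_k-z_k)$. Hence

$$z_k=\lambda_k(J_*^TJ_*+\lambda_kI)^{-1}x_k+O(f_k^2),\qquad x_{k+1}=z_k+O(f_k^{1+\eta}). \tag{3.13}$$

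Let $P_\mu$ be the orthogonal projector onto the eigenspace of $J_*^TJ_*$ for $\mu^2$, and put $w_k=P_\sigma x_k$. For a singular value $\mu\ne\sigma$, Step 1 shows that $\zeta_k=\|P_\mu x_k\|/\|w_k\|\to0$. With $q=(\sigma^2+\lambda)/(\mu^2+\lambda)\ne1$, (3.13) gives

$$|\zeta_{k+1}-q\zeta_k|\le\tfrac12|1-q|\zeta_k+Cf_k^\eta.$$

The $f_k$ decrease geometrically, and the partial sums of $\zeta_{k+1}-q\zeta_k$ differ from those of $(1-q)\zeta_k$ by a bounded amount. Thus $\sum\zeta_k<\infty$. It follows that $\delta_k=\|x_k-w_k\|/\|w_k\|+f_k^\eta$ is summable.

Computing $f_k$ both as $\|g_k\|$ and as $\|x_k-z_k\|$ gives

$$\sigma\|w_k\|(1+O(\delta_k))=f_k=\frac{\sigma^2}{\sigma^2+\lambda_k}\|w_k\|(1+O(\delta_k)).$$

So $\lambda_k/(\sigma^2+\lambda_k)=1-\sigma+O(\delta_k)$, and $w_{k+1}=(1-\sigma)w_k+O(\delta_k\|w_k\|)$. Hence $(1-\sigma)^{-k}w_k$ has a nonzero limit. This proves (b).

**Step 3: one sublinear step.** From now on $\sigma=0$. Then $f(z_k)\sim f_k$, and $\Gamma_k\to0$ by (3.8). Taking $y=0$ in (3.7) gives $f(z_k)=o(\|z_k\|)$. As $\|z_k\|\le t_k+f_k$, we get $\tau_k\to0$.

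Put $\varepsilon_k=\tau_k+f_k^\eta$, and let $a_k,b_k,N_k$ be the values of $a,b,N$ at $z_k$. We have

$$\|z_k\|=t_k(1+O(\tau_k)),\qquad z_k/\|z_k\|=\omega_k+O(\tau_k),\qquad e_k=\xi(z_k)/N_k.$$

By (3.9), $x_{k+1}=t_k\big(\omega_k-\tau_ke_k+O(\tau_k\varepsilon_k)\big)$. Consequently

$$\log\frac{t_k}{t_{k+1}}=\tau_k\Big(\frac{a_k}{N_k}+O(\varepsilon_k)\Big),\qquad \|\omega_{k+1}-\omega_k\|\le\tau_k\Big(\frac{b_k}{N_k}+C\varepsilon_k\Big). \tag{3.14}$$

Since $\Gamma_k=N_kf(z_k)/\|z_k\|$, relations (3.4), (3.8) and (3.9) give

$$\frac{f_k}{f_{k+1}}\ge1+\frac{\Gamma_kf_k-3Lf_k^2}{f_{k+1}}\ge1+\tau_k\min\{N_k,M\}(1-C\varepsilon_k).$$

For $0<s\le M-1$ put $h_k(s)=\log(f_k/t_k^s)$. Then

$$h_k(s)-h_{k+1}(s)\ge\tau_k\Big(\min\{N_k,M\}-s\frac{a_k}{N_k}-C\varepsilon_k\Big). \tag{3.15}$$

If $z_k\notin W$ and $k$ is large, the right side is at least $\tau_k/2$.

**Step 4: the exponent.** By (3.5), $f_k\ge t_k^{M-2}/C$, so $h_k(M-1)\to\infty$. By (3.15), $z_k\in W$ infinitely often. Also, all limit points of $\log f_k/\log t_k$ lie in $[1,M-2]$.

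Fix $s\in(0,M-1]\setminus\Lambda$, and suppose that $h_k(s)\le0<h_{k+1}(s)$ infinitely often. Since $h_{k+1}(s)-h_k(s)\to0$, we have $f(z_k)/\|z_k\|^s\to1$ along these indices. Then $z_k\notin W$ by (3.10), which contradicts (3.15).

Thus $\log f_k/\log t_k$ eventually stays on one side of each such $s$, and so it converges. By (3.10), its limit $\ell$ belongs to $\Lambda$, and for large $k$ the inclusion $z_k\in W$ implies $z_k\in W_\ell$.

If $\ell<2$, then $g(z_k)=J_*z_k+o(f(z_k))$, so the unit vectors $u_k$ approach the range of $J_*$. They also approach its orthogonal complement, because $\|J(z_k)^Tu_k\|=\Gamma_k\to0$. This is impossible, so $\ell\ge2$. In particular $\varepsilon_k=O(t_k^\eta)$. We fix $\alpha$ in Lemma 3.3 with $3\alpha\le\eta$.

**Step 5: the direction.** Define

$$E_k=h_k(\ell)+t_k^{2\alpha},\qquad \beta_k=\begin{cases}b_k+t_k^\alpha,&z_k\in W,\\ 1,&z_k\notin W.\end{cases}$$

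The sequence $E_k$ is a logarithmic form of the control function of [11]. We claim that, for large $k$,

$$\tau_k\beta_k^2\le C(E_k-E_{k+1}),\qquad\|\omega_{k+1}-\omega_k\|\le C\tau_k\beta_k. \tag{3.16}$$

By (3.14),

$$t_k^{2\alpha}-t_{k+1}^{2\alpha}=2\alpha t_k^{2\alpha}\tau_k\big(a_k/N_k+O(\varepsilon_k)\big).$$

This is $o(\tau_k)$, so (3.14) and (3.15) give (3.16) when $z_k\notin W$. When $z_k\in W$, we have $1\le a_k\le N_k\le M$, and (3.10) gives

$$N_k-\ell\frac{a_k}{N_k}=\frac{b_k^2+a_k(a_k-\ell)}{N_k}\ge\frac{b_k^2}{M}-Ct_k^{3\alpha}.$$

Therefore

$$E_k-E_{k+1}\ge\tau_k\Big(\frac{b_k^2+2\alpha t_k^{2\alpha}}M-Ct_k^{3\alpha}\Big),$$

and with (3.14) we obtain (3.16) again.

The sequence $E_k$ eventually decreases, and by (3.10) it is bounded along the indices with $z_k\in W$. So it has a finite limit $\log A$, and $f_k/t_k^\ell\to A>0$. Put $D_k=E_k-\log A>0$, and take $\nu$ from Lemma 3.3.

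If $z_k\in W$, then $F_\ell(z_k)=F_\ell(x_{k+1})(1+O(\varepsilon_k))$ by (3.4), so $D_{k+1}\le C(|F_\ell(z_k)-A|+t_k^{2\alpha})$. By (3.11),

$$D_{k+1}^\nu\le C\beta_k.$$

This inequality is trivial if $z_k\notin W$.

If $D_{k+1}\ge D_k/2$, then (3.16) gives $\tau_k\beta_k\le C(D_k-D_{k+1})D_k^{-\nu}$. If $D_{k+1}<D_k/2$, it gives $\tau_k\beta_k\le CD_k^{1/2}\le CD_k^{1-\nu}$. In both cases

$$\tau_k\beta_k\le C\big(D_k^{1-\nu}-D_{k+1}^{1-\nu}\big).$$

Hence $\sum\tau_k\beta_k<\infty$, and $\omega_k$ converges to a unit vector $\omega$. Since $\tau_k\to0$, we have $J_*\omega=0$.

**Step 6: the power law.** By (3.14) and $\tau_k\sim At_k^{\ell-1}$,

$$t_{k+1}^{1-\ell}-t_k^{1-\ell}=(\ell-1)A\,\frac{a_k}{N_k}+o(1). \tag{3.17}$$

These increments are bounded, so $\tau_k\ge1/(Ck)$ and $\sum\beta_k/k<\infty$. By Kronecker's lemma, the Cesàro means of $\beta_k$ tend to zero. Moreover $0\le1-a_k/N_k\le2\beta_k$. Summing (3.17) therefore gives

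$$t_k^{1-\ell}\sim(\ell-1)Ak.$$

This proves (c) with $v=((\ell-1)A)^{-1/(\ell-1)}\omega$. ∎

*Remark* Assumption i(B) can be enforced without derivatives. Form a forward-difference Jacobian at $x_j$ with increment $f_j$, and keep it as $B_k$ until $f_j+\|x_k-x_j\|>(2n+2)f_k$. In case (c), each matrix is eventually kept for at least $n$ iterations. The asymptotic average cost is then at most two evaluations of $g$ per iteration.

We turn to the BFGS matrices. Neither analyticity nor Assumption i(B) is needed here.

**Assumption ii** (A) $g(x^*)=0$, $J$ is Lipschitz near $x^*$, and $J_*$ is symmetric positive definite.

(B) $B_0$ is symmetric positive definite, and $B_k$ is updated by (2.1), with skipping if $y_k^Td_k\le0$.

We use a theorem of Byrd and Nocedal [4, Theorem 3.2]. For any nonzero steps with $y_k^Td_k>0$ and $\sum\|y_k-J_*d_k\|/\|d_k\|<\infty$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and

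$$(B_k-J_*)d_k=o(\|d_k\|). \tag{3.18}$$

We also use their estimate for $\psi_k=\operatorname{tr}(J_*^{-1}B_k)-\log\det(J_*^{-1}B_k)-n$, namely

$$\psi_{k+1}\le\psi_k+C\|y_k-J_*d_k\|/\|d_k\|, \tag{3.19}$$

which holds when the last quotient is small.

**Theorem 3.3** *Let Assumption ii hold, and consider an infinite run with $\sum\|x_k-x^*\|<\infty$. Then $p_k=0$ for large $k$. Either $t_{k+1}=o(t_k)$, or there is an eigenvalue $\sigma\in(0,1)$ of $J_*$ such that*

$$x_{k+1}-x^*=(1-\sigma)(x_k-x^*)+o(t_k),\qquad (J_*-\sigma I)\omega_k\to0.$$

*If $(x_0,B_0)$ is sufficiently close to $(x^*,J_*)$, then the run terminates at $x^*$ or is infinite with summable errors.*

*Proof* Take $x^*=0$. Near $0$, $f_k$ and $t_k$ are of the same order, and $\|y_k-J_*d_k\|\le Ct_k\|d_k\|$. So the theorem of Byrd and Nocedal applies to a tail of the run. By (2.1) and (3.18), $B_{k+1}-B_k\to0$.

Every trial step has the form $d=-(B_k^2+\lambda I)^{-1}B_kg_k$ with $\lambda\ge0$, and it lies on the boundary if $\lambda>0$. Hence $\|d\|\ge f_k/(C(1+\lambda))$, and

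$$Pred_k(d)=\tfrac12\|B_kd\|^2+\lambda\|d\|^2\ge f_k\|d\|/C. \tag{3.20}$$

Taylor's formula then gives

$$\Big|\frac{Ared_k(d)}{Pred_k(d)}-1\Big|\le C\Big(\frac{\|(B_k-J_*)d\|}{\|d\|}+t_k\Big). \tag{3.21}$$

Suppose that $p_k\to\infty$ along a subsequence. The multipliers of the accepted step and of the last rejected step then tend to infinity. Both steps have direction $-B_kg_k/\|B_kg_k\|+o(1)$, so (3.18) and (3.21) contradict the rejection. Thus $p_k$ is bounded, and so is the multiplier $\lambda_k$ of the accepted step.

By (3.20), there is $q<1$ with $f_{k+1}\le qf_k$ for large $k$. Now $x_k=-\sum_{i\ge0}d_{k+i}$, where $\|d_{k+i}\|\le q^if_k$, and $(B_k-J_*)d_{k+i}=o(f_k)$ for each fixed $i$. Therefore

$$(B_k-J_*)\omega_k\to0,\qquad x_{k+1}=\lambda_k(B_k^2+\lambda_kI)^{-1}x_k+o(t_k). \tag{3.22}$$

Suppose that $\liminf\tau_k\ge1$. The feasible step $-\min\{1,\tau_k\}x_k$ has model value $o(t_k)$, so $d_k^0=-x_k+o(t_k)$. This step is accepted by (3.21) and (3.22), and the convergence is superlinear.

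Otherwise put $\sigma=\liminf\tau_k\in(0,1)$. Take any subsequence along which $(\tau_k,B_k,\omega_k,\lambda_k)\to(\tau,B,\omega,\lambda)$ with $\tau<1$. Since $t_{k+1}\ge(1-\tau_k)t_k$, (3.22) gives $\lambda>0$. With $T=(B^2+\lambda I)^{-1}$, it also gives

$$\lim\tau_{k+1}=\frac{\|BT\omega\|}{\|T\omega\|}\le\|B\omega\|=\tau. \tag{3.23}$$

Indeed, the squares of the two sides are weighted means of the eigenvalues $\mu^2$ of $B^2$, and $T$ multiplies the weights by the strictly decreasing factor $(\mu^2+\lambda)^{-2}$. Equality forces $B\omega=\tau\omega$, and then $J_*\omega=\tau\omega$.

Let $s\in(\sigma,1)$ not be an eigenvalue of $J_*$. By (3.23), the inequalities $\tau_k\le s<\tau_{k+1}$ hold only finitely often. So $\tau_k\le s$ eventually, and hence $\tau_k\to\sigma$. Equality now holds in (3.23) along every such subsequence, which gives $(B_k-\sigma I)\omega_k\to0$ and $(J_*-\sigma I)\omega_k\to0$.

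All trial steps therefore have direction $-\omega_k+o(1)$, and $p_k=0$ eventually by (3.21). Since $\lambda_k>0$ for large $k$, the step has length $f_k=(\sigma+o(1))t_k$. This proves the alternative.

For the last assertion, observe that (3.20) and (3.21) hold uniformly for $(x_k,B_k)$ near $(0,J_*)$. There $p_k=0$ and $f_{k+1}\le qf_k$ with a fixed $q<1$. By (3.19) and induction, $t_k\le Cq^kt_0$ and $\psi_k\le\psi_0+Ct_0$. So $(x_k,B_k)$ stays in any prescribed neighborhood of $(0,J_*)$ if it starts close enough. ∎

The slower cases are not exceptional. They occur from a whole cone of starting points.

**Corollary 3.1** *Let $x^*$ be an isolated zero, and suppose that the least singular value $\sigma_1$ of $J_*$ is less than one. Choose $s\in(\sigma_1,1)$ below all singular values different from $\sigma_1$. Let $x_0\ne x^*$ be sufficiently close to $x^*$, with $\|g(x_0)\|\le s\|x_0-x^*\|$. Suppose that Assumption i holds at $x^*$, or that Assumption ii holds with $B_0$ sufficiently close to $J_*$. Then the run is infinite and $t_{k+1}/t_k\to1-\sigma_1$. If $J_*$ is singular, the run obeys the power law of Theorem 3.2(c).*

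*Proof* Under Assumption i, (3.6) gives $\sigma\le s+Cf_0^\eta<1$. So the run is infinite, and by Theorem 3.2, $\sigma$ is a singular value of $J_*$. For small $f_0$ it can only be $\sigma_1$.

Under Assumption ii, suppose that there are runs with $(x_0,B_0)\to(x^*,J_*)$, each having an index with $\tau_k\le s<\tau_{k+1}$. At these indices $p_k=0$, $x_k\to x^*$ and $B_k,B_{k+1}\to J_*$. The argument for (3.23) then makes $s$ an eigenvalue, a contradiction. Hence $\tau_k\le s$ and $t_{k+1}\ge(1-s)t_k$ for all $k$. Theorem 3.3 gives $\sigma=\sigma_1$. ∎

## 4 Examples

The following examples are worked out exactly. No numerical experiments are involved.

**Example 1** The first test function of [14] has components $\ln(1+x_i)-x_i/n$, so $J(0)=(1-1/n)I$. Let $n\ge2$. Near $0$ we have $t_{k+1}\ge t_k-f_k=(1/n+o(1))t_k$, which excludes superlinear convergence. By Theorem 3.3, every infinite BFGS run that converges to $0$ with summable errors has the exact ratio $1/n$.

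**Example 2** The exponent $\ell$ need not be an integer. Let

$$g(u,w)=(w^2-u^3,\ u^2w),$$

whose only zero is the origin. Let Assumption i(B) hold, and start from $(u_0,u_0^{3/2})$ with $u_0>0$ small. Consider the set $S=\{u>0,\ f\le4u^{7/2}\}$. Near the origin its points satisfy $|w|\sim u^{3/2}$, so $f$ is of exact order $u^{7/2}$ there.

The run stays in $S$. Indeed, one step from $S$ changes $u$ by a factor $1+O(u^{5/2})$. If $f_k\le2u^{7/2}$, it suffices that $f$ decreases. Otherwise $|w^2-u^3|\ge f_k/2$. A suitable change of $w$ by $\pm f_k$ then reduces $|w^2-u^3|$ by $(2+o(1))u^{3/2}f_k$, and changes the second component by only $u^2f_k$. By (3.4), $f_{k+1}\le(1-u^{3/2}/C)f_k$, which outweighs the change in $u$.

Thus case (c) holds with $\ell=7/2$, and $k^{2/5}x_k$ converges to a nonzero vector on the $u$-axis.

**Example 3** The conclusions depend on the radius rule. For

$$g(u,w)=\big(u^2,\ u^4(5-w^2)\big)$$

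and $0<u\le1$, the Newton step takes $(u,\pm1)$ to $(u/2,\mp1)$. Its length is less than $3$, and its ratio of actual to predicted reduction is at least $15/16$. Consider a classical trust-region method with exact Jacobians and initial radius $3$, which accepts such steps without reducing the radius. It takes these steps forever. The residuals tend to zero, but the iterates do not converge. Under Assumption i, Theorem 3.1 excludes this behavior for the radius in (1.2).
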